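\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{Brenier's Theorem for Underactuated Discrete Time Systems: Generic Validity and a Polynomial Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether optimal transport over a nonlinear system $x_{k+1}=f_k(x_k)+Bu_k$ is solved by a deterministic state feedback. For a generic invertible drift the answer is yes, once the total number of scalar inputs is about twice the state dimension. Every absolutely continuous distribution is then steered to every reachable target of finite cost in exactly one optimal way, and this way is a feedback. Polyhedral input constraints, singular optimal trajectories and discontinuous costs are allowed. Genericity cannot be dropped. We construct a controllable polynomial system with quadratic Lagrangian and continuous cost such that every absolutely continuous distribution with finite second moment has a target for which no deterministic feedback achieves the optimal transport cost. The construction rests on a H\"older function which descends with infinite slope along a ray from each point of a set of positive measure.
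\end{abstract}

\section{Introduction}

Steering a probability distribution through a control system at least cost is a basic model for swarms and for the control of uncertainty \cite{CGP}. For an integrator with quadratic cost, Brenier's theorem \cite{Brenier} says that an absolutely continuous distribution has exactly one optimal way to reach its target, and that no randomization is involved. Linear quadratic problems reduce to this case \cite{HPR,Badyn}. For nonlinear systems in continuous time, the theorem was extended in \cite{AL,FR} under restrictions on singular minimizers which give Lipschitz or semiconcavity estimates for the cost.

Less is known about dynamical optimal transport of nonlinear discrete time systems (dDOT). Elamvazhuthi, Grover and Berman \cite{EGB} proved that an optimal \emph{stochastic} feedback exists under a reachability assumption, and asked when a deterministic one exists. Terpin, Lanzetti and D\"orfler \cite{TLD} reduced the problem to a static one, and noted that the optimal input is deterministic if the cost-to-go is semiconcave and satisfies a twist condition. Our starting point is the work of Wu and Rantzer \cite{WR}, who gave a dual formulation by the Bellman equation and read the controller off the value function. They left for future work both the numerical treatment of systems without full input and the reliability of a controller obtained from an approximate value function.

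Without full input, even the existence of an optimal controller is in doubt. The end-point map has critical points which survive perturbation of the system. They can be optimal, and the cost can jump there. Hence the usual proof of Brenier's theorem, which differentiates a Lipschitz potential, does not apply. This paper makes three contributions.
\begin{enumerate}
\item \textbf{A Brenier theorem without regularity of the cost} (Theorem \ref{thm:main}). A second order rank condition on the end-point map gives existence and uniqueness of an optimal feedback. It also gives convergence of the controllers extracted from approximate value functions.
\item \textbf{Generic systems} (Theorem \ref{thm:gen}). With $n$ states, $m$ inputs and $T-1$ steps, the rank condition holds for a generic drift if $m(T-1)\ge2n-1$. Without input constraints, $mT\ge 2n-1$ suffices. The generic set depends neither on the Lagrangian nor on the marginals.
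\item \textbf{A polynomial counterexample} (Theorem \ref{thm:counter}). Controllability, a continuous cost and polynomial data do not suffice. Uniqueness, optimality of feedback and the normal maximum principle can all fail.
\end{enumerate}

Several tools are borrowed. The rank condition is a form of the 2-regularity used in optimization \cite{Avakov}, and we exploit it through a standard second order rescaling, as in \cite[Sec.~5]{AL}. There the aim is openness of the end-point map, whereas we only need its image to contain a cone. That a one-sided bound on a cone forces differentiability in a weak sense goes back to Haslam-Jones and Ward, see \cite{Zajicek}. Theorem \ref{thm:gen} is in the spirit of the continuous time genericity results \cite{BK,CJT}. The counterexample is inspired by Nikodym's set \cite{Nikodym}; sets of this kind have appeared before as an obstruction in Monge's problem \cite{AKP}.

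\emph{Notations and terminologies:} We write $\mathcal I[i,j]=\{i,\dots,j\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $S_\#\mu$ for the pushforward. Null sets and absolute continuity refer to Lebesgue measure. A \emph{polyhedron} is a finite intersection of closed half-spaces with nonempty interior; the whole space is allowed. A set is \emph{residual} if it contains a countable intersection of open dense sets.

\section{Theoretical foundations}

Consider the system and Lagrangian
\begin{equation}\label{eq:sys}
x_{k+1}=f_k(x_k)+Bu_k,\qquad L_k(x,u)=q_k(x)+r_k(u),\qquad k\in\mathcal I[1,T-1],
\end{equation}
with $x_k\in\R^n$ and $u_k\in U\subseteq\R^m$.

\textbf{Assumption H1}: The $f_k$ are $C^2$ diffeomorphisms of $\R^n$, the matrix $B$ is injective, and $U$ is a polyhedron. The functions $q_k,r_k$ are nonnegative and $C^2$, and $r_k$ is strictly convex and tends to infinity at infinity.

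Put $N=m(T-1)$. For an initial state $x$ and an input sequence $u\in\R^N$, let $E_x(u)=x_T$ be the end point and $\mathcal A(x,u)=\sum_kL_k(x_k,u_k)$ the action. The cost is
\[
c(x,y)=\inf\{\mathcal A(x,u):u\in U^{T-1},\ E_x(u)=y\}.
\]
Inputs of bounded action are bounded. Therefore $c$ is lower semicontinuous, and the infimum is attained when it is finite. Let $\mu_1,\mu_T$ be probability measures with supports $X_1,X_T$. We use the formulations of \cite{WR}.

\begin{problem}[Monge and Kantorovich problems]\label{pb:K}
Let $\mathcal K$ be the infimum of $\int c\dd\pi$ over all plans $\pi$ with marginals $\mu_1,\mu_T$. Let $\mathcal M$ be the infimum over such plans of the form $({\rm Id},S)_\#\mu_1$.
\end{problem}

\begin{problem}[Lifted dDOT]\label{pb:lift}
Let $\mathcal D_1$ be the infimum of $\int\mathcal A\dd\eta$ over probability measures $\eta$ on $\R^n\times U^{T-1}$ under which $x_1$ and $x_T$ have laws $\mu_1$ and $\mu_T$.
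\end{problem}

\begin{problem}[Feedback dDOT]\label{pb:fb}
Let $\mathcal D_2$ be the infimum of $\sum_k\int L_k(x,\kappa_k(x))\dd\mu_k$ over Borel feedbacks $\kappa_k:\R^n\to U$ for which the recursion $\mu_{k+1}=(f_k+B\kappa_k)_\#\mu_k$ leads from $\mu_1$ to $\mu_T$.
\end{problem}

\textbf{Assumption H2}: The measure $\mu_1$ is absolutely continuous, every point of $X_T$ is reachable from every point of $X_1$, and $\mathcal K<\infty$.

Clearly $\mathcal D_2\ge\mathcal M\ge\mathcal K$ and $\mathcal D_1\ge\mathcal K$. An optimal plan exists by lower semicontinuity. A Borel set with compact sections has a Borel selection \cite[Thm.~18.18]{Kechris}, so a minimizing input can be chosen as a Borel function of $(x,y)$. Under H2, every optimal plan thus lifts to a minimizer of Problem \ref{pb:lift}, and $\mathcal D_1=\mathcal K$.

\begin{defn}\label{def}
Let $\mathcal U\subseteq\R^N$ be a polyhedron, $u\in\mathcal U$, and $G:\R^N\to\R^n$ a $C^2$ map. Let $\Lambda$ be the linear space of those $b$ with $u\pm sb\in\mathcal U$ for small $s$, and put $K=\Lambda\cap\ker DG(u)$. We call $G$ \emph{2-regular} at $u$ if, for some $b\in K$,
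\begin{equation}\label{eq:2reg}
{\rm Im}\,DG(u)+D^2G(u)[b,K]=\R^n .
\end{equation}
The system is \emph{2-regular} if for almost every $x$ the map $E_x$ is 2-regular at every point of $\mathcal U=U^{T-1}$.
\end{defn}

Condition \eqref{eq:2reg} holds if $DG(u)$ is onto. It also holds if the image of $DG(u)$ is a hyperplane $p^\perp$ and the quadratic form $p\cdot D^2G(u)$ does not vanish identically on $K$. This form may be definite.

\begin{rem}
The system $w_{k+1}=w_k+u_k$, $z_{k+1}=z_k+w_k^3-3w_k$ with $U=\R$, $L=u^2$ and $T=3$ is controllable and 2-regular. Its singular trajectories are those with $w_2=\pm1$. The cost from $(1,0)$ to $(1,-4)$ is zero, while the cost to $(1,-4-\epsilon)$ exceeds $18$ for every $\epsilon>0$.
\end{rem}

Given $\psi:\R^n\to\R\cup\{+\infty\}$, call an input \emph{$\psi$-optimal} at $x$ if it minimizes $\mathcal A(x,u)+\psi(E_x(u))$ over $U^{T-1}$ with a finite value.

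\begin{thm}\label{thm:main}
Let the system satisfy H1 and be 2-regular.

1) For every function $\psi:\R^n\to\R\cup\{+\infty\}$, almost every $x$ has at most one $\psi$-optimal input. This input satisfies the normal maximum principle: there are $p_1,\dots,p_T\in\R^n$ with
\begin{equation}\label{eq:pmp}
p_k=\nabla q_k(x_k)+Df_k(x_k)^\top p_{k+1},\qquad
u_k=\arg\min_{u\in U}\{r_k(u)+p_{k+1}\cdot Bu\}.
\end{equation}

2) Under H2, $\mathcal M=\mathcal K=\mathcal D_1=\mathcal D_2$, and all four infima are attained. The optimal plan and the minimizer of Problem \ref{pb:lift} are unique. Both are generated by the optimal feedback $\kappa_k$, which is unique $\mu_k$-almost everywhere.

3) Under H2, suppose that $v_T$ is bounded and lower semicontinuous, that
\begin{equation}\label{eq:bell}
v_k(x)=\min_{u\in U}\{L_k(x,u)+v_{k+1}(f_k(x)+Bu)\},
\end{equation}
and that $\int v_1\dd\mu_1-\int v_T\dd\mu_T=\mathcal K$. Then $\kappa_k(x)$ is the only minimizer in \eqref{eq:bell} for $\mu_k$-almost every $x$. Moreover, let $v_k^j\to v_k$ uniformly, and let $\kappa^j_k$ be Borel minimizers of the right hand side of \eqref{eq:bell} with $v^j_{k+1}$ in place of $v_{k+1}$. Then the closed loop trajectories of $\kappa^j$ converge $\mu_1$-almost everywhere to those of $\kappa$, their terminal laws converge weakly to $\mu_T$, and their expected costs converge to $\mathcal K$.
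\end{thm}

\begin{IEEEproof}
\textbf{Item 1).} Put $\phi(x)=\inf_{u\in U^{T-1}}\{\mathcal A(x,u)+\psi(E_x(u))\}$. Lemma \ref{lem:cone} in the Appendix provides a null set and a map $p(\cdot)$. Fix $x$ outside this null set and outside the exceptional set of Definition \ref{def}. Let $\bar u$ be $\psi$-optimal at $x$, with end point $y$.

Running the system backwards from $y$ with input $\bar u+u$ gives an initial state $G(u)$. Put $\ell(u)=\mathcal A(G(u),\bar u+u)-\mathcal A(x,\bar u)$. Both maps are $C^2$, and
\[
\phi(G(u))\le\phi(x)+\ell(u),\qquad u\in\mathcal U:=U^{T-1}-\bar u .
\]
Differentiate the identity $E_{G(u)}(\bar u+u)=y$, and let $M$ be the invertible matrix $\partial_xE_x(\bar u)$. We get $M\,DG(0)=-DE_x(\bar u)$, and $M\,D^2G(0)=-D^2E_x(\bar u)$ on the common kernel. Hence $G$ is 2-regular at $0$, and Lemma \ref{lem:cone} gives
\begin{equation}\label{eq:vi}
D\ell(0)a-p(x)\cdot DG(0)a\ge0,\qquad a\in\mathcal U .
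\end{equation}
Set $p_1=p(x)$ and define $p_2,\dots,p_T$ by the first equation of \eqref{eq:pmp}. The state variation caused by $a$ satisfies $\xi_1=DG(0)a$, $\xi_{k+1}=Df_k(x_k)\xi_k+Ba_k$ and $\xi_T=0$. Since
\[
\nabla q_k(x_k)\cdot\xi_k=p_k\cdot\xi_k-p_{k+1}\cdot\xi_{k+1}+p_{k+1}\cdot Ba_k,
\]
the left hand side of \eqref{eq:vi} equals $\sum_k(\nabla r_k(\bar u_k)+B^\top p_{k+1})\cdot a_k$. By strict convexity, this is the second equation of \eqref{eq:pmp}. Finally, $p_1$ does not depend on $\bar u$, and $(x_k,p_k)$ determines in turn $p_{k+1}$, $\bar u_k$ and $x_{k+1}$. So $\bar u$ is unique.

\textbf{Item 2).} Let $\eta$ minimize Problem \ref{pb:lift}. Its end-point law $\pi$ is an optimal plan, and $\mathcal A=c$ holds $\eta$-almost everywhere. On $X_1\times X_T$ the cost is nonnegative, real valued and lower semicontinuous, and $\mathcal K<\infty$. By \cite[Thm.~5.10(ii)]{Villani} there are therefore $\phi:X_1\to\R\cup\{-\infty\}$ and $\psi:X_T\to\R\cup\{+\infty\}$ with $\phi(x)-\psi(y)\le c(x,y)$ everywhere and equality $\pi$-almost everywhere. Extend $\psi$ by $+\infty$. By Item 1) and inner regularity, $\eta$ is concentrated on a $\sigma$-compact set $\Gamma$ of pairs $(x,u)$ in which $u$ is the only $\psi$-optimal input at $x$.

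Suppose two trajectories of $\Gamma$ meet at time $k$. Exchanging their parts after time $k$ does not change the sum of their total costs, so both new trajectories are $\psi$-optimal. By uniqueness, the exchanged parts coincide. Thus $\{(x_k,u_k):(x,u)\in\Gamma\}$ is the graph of a function. This graph is $\sigma$-compact, so the function is Borel on a Borel domain. Extending it by a constant gives a feedback $\kappa_k$ which generates $\eta$. All four values therefore agree and are attained.

If $\eta'$ is another minimizer, then $(\eta+\eta')/2$ is also generated by a feedback. It is concentrated on a graph over $x$, which forces $\eta=\eta'$. Every optimal plan and every optimal feedback yields a minimizer of Problem \ref{pb:lift}, so they are unique as well.

\textbf{Item 3).} By backward induction, the $v_k$ are lower semicontinuous and bounded below, and the minima in \eqref{eq:bell} are attained. We have $\mathcal A(x,u)+v_T(E_x(u))\ge v_1(x)$, with equality of the $\eta$-integrals. Hence for $\mu_1$-almost every $x$ the input generated by $\kappa$ is $v_T$-optimal, and by Item 1) it is the only such input. A second minimizer of \eqref{eq:bell} at $x_k$ could be continued to a second $v_T$-optimal input. This proves the first claim.

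Let $\epsilon_j=\max_k\sup|v_k^j-v_k|$. Then $\kappa^j_k$ attains the minimum in \eqref{eq:bell} up to $2\epsilon_j$, so the input $u^j$ which it generates from $x$ satisfies
\[
\mathcal A(x,u^j)+v_T(E_x(u^j))\le v_1(x)+2T\epsilon_j .
\]
The sequence $u^j$ is thus bounded and its limit points are $v_T$-optimal. It converges whenever the optimal input is unique. The other two claims follow by dominated convergence.
\end{IEEEproof}

\begin{rem}
Functions as in Item 3) exist if $X_1,X_T$ are compact and $c$ is continuous on $X_1\times X_T$. Take for $v_T$ a continuous Kantorovich potential on $X_T$, extended by a large constant.
\end{rem}

\begin{rem}
Reachability cannot be removed from H2. The system $w_{k+1}=w_k+u_k$, $z_{k+1}=z_k+w_k^2$ with $U=\R$ and $T=3$ is 2-regular. Let $\mu_1$ have compact support, and let $\mu_3$ be the law of $(w,z_1+w_1^2)$ with $w$ independent and uniform on $[0,1]$. Comparing means forces $w_2=0$. A feedback would then make $w_3$ a function of $z_3$, which it is not.
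\end{rem}

\section{Generic systems}

Give the set ${\rm Diff}(\R^n)$ of smooth diffeomorphisms the Whitney $C^\infty$ topology. It is an open subset of the Baire space $C^\infty(\R^n,\R^n)$, so its residual subsets are dense. Let $m'\le m$ be the largest codimension of a nonempty face of $U$. In particular $m'=0$ if $U=\R^m$.

\begin{thm}\label{thm:gen}
Fix an injective $B$, a polyhedron $U$ and a horizon $T$ with
\begin{equation}\label{eq:hor}
mT\ge2n-1+m' .
\end{equation}
Then the system $x_{k+1}=f(x_k)+Bu_k$ is 2-regular for a residual set of $f\in{\rm Diff}(\R^n)$. The same holds for a residual set of time-varying drifts. For these drifts, Theorem \ref{thm:main} applies to all Lagrangians and marginals satisfying H1 and H2.
\end{thm}

\begin{IEEEproof}
We may assume $m<n$. The $s$-fold 2-jet space has coordinates $(x_k,y_k,A_k,H_k)_{k=1}^s$ with distinct $x_k$. A map $f$ defines a section of it by $y_k=f(x_k)$, $A_k=Df(x_k)$, $H_k=D^2f(x_k)$. By the multijet transversality theorem \cite[Thm.~II.4.13]{GG}, this section is transverse to a given submanifold for a residual set of $f$.

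A semialgebraic set is a finite union of submanifolds. If its codimension is at least
\begin{equation}\label{eq:codim}
n(s-1)+1,
\end{equation}
then for generic $f$ its preimage is a finite union of manifolds of dimension at most $n-1$, so the corresponding points $x_1$ form a null set. It suffices to show that every trajectory violating \eqref{eq:2reg} has an initial segment whose jet lies in one of finitely many such sets.

\emph{Step 1).} An input variation $a$ produces the state variation $\xi_1=0$, $\xi_{k+1}=A_k\xi_k+Ba_k$, and $DE_x(u)a=\xi_T$. Given $p_T$, put $p_k=A_k^\top p_{k+1}$. Then $p_T$ annihilates the image of $DE_x(u)$ if and only if $B^\top p_k=0$ for all $k\in\mathcal I[2,T]$. By the chain rule,
\begin{equation}\label{eq:hess}
p_T\cdot D^2E_x(u)[a,a]=\sum_{k=2}^{T-1}p_{k+1}\cdot H_k[\xi_k,\xi_k].
\end{equation}

Let $\Sigma_{s,l}$ be the set of invertible $(A_2,\dots,A_s)$ for which some $l$-dimensional subspace $P\subseteq\ker B^\top$ satisfies $A_k^\top\cdots A_s^\top P\subseteq\ker B^\top$ for all $k\in\mathcal I[2,s]$. It is semialgebraic. For fixed $P$, the conditions impose $lm$ independent linear equations on each of $A_s,\dots,A_2$ in turn. Since $P$ depends on $l(n-m-l)$ parameters,
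\begin{equation}\label{eq:sigma}
{\rm codim}\,\Sigma_{s,l}\ge l(ms-n+l).
\end{equation}
The corank of $DE_x(u)$ is at least $l$ exactly when $(A_2,\dots,A_{T-1})\in\Sigma_{T-1,l}$.

\emph{Step 2).} Consider a trajectory violating \eqref{eq:2reg} whose states $x_1,\dots,x_{T-1}$ are distinct, and take $s=T-1$. Let $F_k$ be the face of $U$ containing $u_k$ in its relative interior. There are finitely many choices of faces, and they determine $\Lambda$. Put $j=\sum_{k=1}^{T-2}{\rm codim}\,F_k$. The relations $x_{k+1}-y_k\in BF_k$ for $k\le s-1$ have codimension $(n-m)(s-1)+j$ and do not involve $(A,H)$. To reach \eqref{eq:codim}, we need the conditions on $(A,H)$ to have codimension at least $N-m+1-j$.

If the corank is at least two, \eqref{eq:sigma} gives $2(N-n+2)$, which is enough by \eqref{eq:hor}.

If the corank is one, the form \eqref{eq:hess} vanishes on $K$, and $\dim K\ge N-n+1-j-m'$. Fix the $A_k$. This fixes $K$ and, up to a factor, the $p_k$. Consider the linear map which sends $H$ to the restriction of \eqref{eq:hess} to $K$. As all $p_k$ are nonzero, its image contains the square of every coordinate of $\xi_2,\dots,\xi_{T-1}$. These coordinates span the dual of $K$: on $K$ we have $\xi_1=\xi_T=0$, and if all $\xi_k$ vanish then $Ba_k=0$ for all $k$. The squares of a basis of linear forms are linearly independent, so the map has rank at least $\dim K$. Together with \eqref{eq:sigma}, the codimension is at least
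\[
2(N-n+1)-j-m'\ge N-m+1-j,
\]
where the inequality is \eqref{eq:hor}.

\emph{Step 3).} Now let the states not be distinct. Then for some $i\le s\le T-2$ the points $x_1,\dots,x_s$ are distinct and $x_{s+1}=x_i$. The relations $x_{k+1}-y_k\in{\rm Im}\,B$ for $k\le s$, with $x_{s+1}$ read as $x_i$, have codimension $(n-m)s$. The trajectory is singular, and taking $P=\R p_{s+1}$ shows that $(A_2,\dots,A_s)\in\Sigma_{s,1}$. The total codimension is at least $(n-m)s+ms-n+1$, which is \eqref{eq:codim}.

For time-varying drifts, regard $(f_k)$ as one map on $\mathcal I[1,T-1]\times\R^n$. The points $(k,x_k)$ are always distinct, so Steps 1) and 2) suffice.
\end{IEEEproof}

\section{A polynomial counterexample}

\subsection{Steep descent along rays}

A function of one variable has a one-sided derivative equal to $-\infty$ only on a null set. We show that this fails, with power type bounds, when the direction may depend on the point.

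\begin{prop}\label{prop}
Let $0<\alpha<1$ and let $d\ge4^{56/\alpha}$ be an integer. There are a compact set $Z\subset\R^{1+d}$ of positive measure, continuous maps $\Phi:Z\to\R$ and $\vartheta:Z\to\R^d$, and constants $C_0,\beta>0$ such that, for all $z,z'\in Z$ and $t\in[0,1]$,
\begin{equation}\label{eq:desc}
\Phi(z')-\Phi(z)+|\vartheta(z')-\vartheta(z)|+t^\alpha\le C_0\,|z'-z-t(1,\vartheta(z))|^\beta .
\end{equation}
\end{prop}

The idea is that most of a $d$-dimensional cube lies within $O(1/d)$ of its boundary. Measured in units of $1/d$, the depth of a typical point is bounded, yet motion towards the center raises it by one in time $O(1/d)$. We repeat this at all scales. At each step time shrinks by the factor $d$, while the oscillation of $\Phi$ typically shrinks by a factor independent of $d$.

\begin{IEEEproof}
\emph{Step 1). Symbols and directions.} Put $R=d^3$ and $Q=[0,1)\times[-\frac12,\frac12)^d$. For $z=(\tau,\xi_0)\in Q$ and $k\ge1$, let
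\[
i_k=\lfloor d^k\tau\rfloor-d\lfloor d^{k-1}\tau\rfloor\in\mathcal I[0,d-1],\qquad
b_k=1-\frac{d^k\tau-\lfloor d^k\tau\rfloor}{d}\in\Big(1-\frac1d,1\Big].
\]
Define $\mathbf n_k\in\mathbb Z^d$ and $\xi_k$ recursively by
\begin{equation}\label{eq:digits}
R\xi_{k-1}=b_k\mathbf n_k+\xi_k,\qquad\xi_k\in[-b_k/2,b_k/2)^d .
\end{equation}
Then $\|\mathbf n_k\|\le R/(2b_k)+1/2\le\bar n$, where $\bar n:=R/2+d^2\le R$. Call $(i_k,\mathbf n_k)$ the $k$-th symbol of $z$. The symbols determine $z$. The points with given first $k$ symbols form a \emph{$k$-cell}. It has volume at most $(dR^d)^{-k}$. It is defined by $2+2d(k+1)$ affine inequalities, because $b_1,\dots,b_k$ are affine in $\tau$ once $i_1,\dots,i_k$ are fixed.

Put $\gamma_k=\sum_{j\ge1}d^{j-1}R^{-j}\mathbf n_{k+j}$ and $\vartheta(z)=-\gamma_0$. Then $\|\gamma_k\|\le2$ and
\begin{equation}\label{eq:gamma}
R\gamma_{k-1}=\mathbf n_k+d\gamma_k .
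\end{equation}
Subtracting \eqref{eq:gamma} from \eqref{eq:digits} gives, for all $k\ge0$,
\begin{equation}\label{eq:close}
\|\xi_k-\gamma_k\|\le\frac1d+\frac{1/2+2d}{R}\le\frac2d,\qquad\text{hence}\quad\|\gamma_k\|\le1 .
\end{equation}
Define the \emph{depth} of a symbol by
\[
\rho(i,\mathbf n)=\begin{cases}1+\lfloor8(\bar n-\|\mathbf n\|)/d^2\rfloor,&\|\mathbf n\|\ge R/4,\\ 3d+1+i,&\|\mathbf n\|<R/4.\end{cases}
\]
It lies in $\mathcal I[1,3d]$ in the first case and in $\mathcal I[3d+1,4d]$ in the second.

\emph{Step 2). Depth increases along rays.} Let $t>0$ and suppose $\hat z=z+t(1,\vartheta(z))\in Q$. Hats denote the quantities of $\hat z$. We claim that at the first index where the symbols of $z$ and $\hat z$ differ, the symbol of $\hat z$ is strictly deeper.

Assume that the first $k-1$ symbols agree and that $\hat\xi_{k-1}=\xi_{k-1}-d^{k-1}t\gamma_{k-1}$. This holds for $k=1$. Put $\sigma=d^kt$ and $j=\hat i_k-i_k$. Then $0<\sigma<d$, $0\le j\le d-1$ and $\hat b_k=b_k-\sigma/d+j/d$. By \eqref{eq:digits} and \eqref{eq:gamma},
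\begin{equation}\label{eq:ray}
\hat b_k\hat{\mathbf n}_k+\hat\xi_k=(\hat b_k-j/d)\,\mathbf n_k+\xi_k-\sigma\gamma_k .
\end{equation}
If $j=0$, then $\sigma<1$, and \eqref{eq:close} gives
\[
\|\xi_k-\sigma\gamma_k\|\le(1-\sigma)\frac{b_k}2+\frac{2\sigma}d<\frac{b_k-\sigma/d}2=\frac{\hat b_k}2 .
\]
Thus $\hat{\mathbf n}_k=\mathbf n_k$ and $\hat\xi_k=\xi_k-d^kt\gamma_k$, and the induction continues.

If $j\ge1$, the symbols differ. Since $0\le1-j/(d\hat b_k)\le1-1/d$, equation \eqref{eq:ray} yields
\[
\|\hat{\mathbf n}_k\|\le(1-1/d)\|\mathbf n_k\|+2d .
\]
When $\|\mathbf n_k\|\ge R/4$, this is at most $\|\mathbf n_k\|-d^2/8$, so the depth increases. When $\|\mathbf n_k\|<R/4$, it is less than $R/4$, and the depth increases because $\hat i_k>i_k$. The claim follows.

\emph{Step 3). Typical depths are small.} For $j\le3d$, the number of vectors $\mathbf n$ of depth $j$ is at most
\[
\big(2\bar n+1-(j-1)d^2/4\big)^d\le R^d\Big(1+\frac{3-j/4}d\Big)^d\le R^de^{3-j/4}.
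\]
The number with $\|\mathbf n\|<R/4$ is at most $(R/2+1)^d\le R^de^{-d/2}$. Summing over all symbols,
\[
\frac1{dR^d}\sum e^{\rho(i,\mathbf n)/8}\le e^3\sum_{j\ge1}e^{-j/8}+1\le162 .
\]
Let $S_k(z)$ be the sum of the depths of the first $k$ symbols. The volume bound for cells gives $\int_Qe^{S_k/8}\le162^k$. So $\{S_k>56k\}$ has measure at most $(162e^{-7})^k\le6^{-k}$, and these measures add up to at most $1/5$.

The $k$-cells are bounded by at most $M^k$ hyperplanes in total, where $M$ depends only on $d$. Choose $\delta\in(0,1)$ so small that the $\delta^k$-neighborhoods of these hyperplanes, for all $k$ together, cover a volume at most $1/5$ of $Q$. There is then a compact $Z\subset Q$ of positive measure such that, for all $z\in Z$ and $k\ge1$,
\begin{equation}\label{eq:Z}
S_k(z)\le56k,\quad\text{and the $k$-cell of $z$ contains the open ball of radius $\delta^k$ about $z$.}
\end{equation}
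Each symbol is locally constant on $Z$. Hence $\vartheta$ and $\Phi_0=\sum_{k\ge1}4^{-S_k}$ are continuous on $Z$.

\emph{Step 4). The inequality.} Choose $\beta\in(0,\alpha]$ with $\delta^\beta\ge1/4$. Write $h=z'-z-t(1,\vartheta(z))$, and note that $h$ is bounded. If $z=z'$, then $t\le|h|$ and \eqref{eq:desc} is clear. Otherwise let $k$ be the first index where the symbols of $z$ and $z'$ differ. Comparing first coordinates gives $t\le d^{1-k}+|h|$. By \eqref{eq:gamma} and \eqref{eq:close}, $\|\vartheta(z')-\vartheta(z)\|\le2d^{2-2k}$. As $d^\alpha\ge4^{56}$, there is $C_1=C_1(d)$ with
\[
|\vartheta(z')-\vartheta(z)|+t^\alpha\le C_14^{-56k}+|h|^\alpha .
\]
Set $\Phi=\frac32C_1\Phi_0$. If $|h|<\delta^k$, then $z+t(1,\vartheta(z))$ lies in the $k$-cell of $z'$ by \eqref{eq:Z}. Step 2) gives $S_k(z')\ge S_k(z)+1$, whence
\[
\Phi_0(z)-\Phi_0(z')\ge4^{-S_k(z)}\Big(1-\sum_{l\ge1}4^{-l}\Big)\ge\tfrac23\,4^{-56k}.
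\]
The left hand side of \eqref{eq:desc} is then at most $|h|^\alpha$. If $|h|\ge\delta^k$, then $4^{-k}\le|h|^\beta$. Since $|\Phi_0(z')-\Phi_0(z)|\le\frac43\,4^{-k}$, the left hand side is at most $3C_1|h|^\beta+|h|^\alpha$. Both bounds imply \eqref{eq:desc}.
\end{IEEEproof}

\subsection{The system}

Apply Proposition \ref{prop} with $\alpha=1/6$, and fix an odd integer $J\ge\max\{7,1/\beta\}$. The state is $x=(\theta,\omega,\nu,z)$, with $\theta,\omega\in\R^d$, $\nu=(s,w)\in\R\times\R^{1+d}$ and $z\in\R^{1+d}$. The input $u=(u',u'')$ is unconstrained. Let
\[
g(\theta,\nu)=(s^3+|w|^2)^2\,(1,\theta)+|w|^{J-1}w,
\]
and consider, with $L=|u|^2$ and $T=3$,
\begin{equation}\label{eq:ex}
\theta_{k+1}=\omega_k+u_k',\qquad\omega_{k+1}=\theta_k,\qquad\nu_{k+1}=\nu_k+u_k'',\qquad z_{k+1}=z_k-g(\theta_k,\nu_k).
\end{equation}
The drift is time-invariant, volume preserving and polynomial, with a polynomial inverse. In particular H1 holds.

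\begin{thm}\label{thm:counter}
The cost of \eqref{eq:ex} is finite and continuous, and $c(x,y)\le C(1+|x|^2+|y|^2)$. For every absolutely continuous $\mu_1$ with finite second moment there is a target $\mu_3$ with finite second moment, compactly supported if $\mu_1$ is, such that:

1) No Borel feedback steers $\mu_1$ to $\mu_3$ at cost $\mathcal K$.

2) One optimal plan is induced by a map, and another is not.

3) Every minimizer of Problem \ref{pb:lift} gives positive mass to trajectories for which \eqref{eq:pmp} has no solution.
\end{thm}

\begin{IEEEproof}
\emph{Step 1). The cost.} Put $\zeta=\zeta(x_1)=z_1-g(\theta_1,\nu_1)$. A trajectory from $x_1$ to $x_3$ passes through $x_2=(\omega_3,\theta_1,\nu,\zeta)$, where $\nu=(s,w)$ is any solution of
\begin{equation}\label{eq:con}
g(\omega_3,\nu)=\zeta-z_3 .
\end{equation}
Its action is $|\omega_3-\omega_1|^2+|\theta_3-\theta_1|^2+|\nu-\nu_1|^2+|\nu_3-\nu|^2$. The solutions of \eqref{eq:con} are parametrized by $P\in\R$ through
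\[
|w|^{J-1}w=\zeta-z_3-P^2(1,\omega_3),\qquad s=(P-|w|^2)^{1/3},
\]
and they depend continuously on $(x_1,x_3)$. So $c$ is finite and upper semicontinuous, hence continuous. Taking $P=0$ gives the quadratic bound, because $g$ has degree $J$.

\emph{Step 2). A terminal cost.} Let $\epsilon>0$ be small, depending only on the data of Proposition \ref{prop}. Choose $\bar\omega,\bar\nu$ and translate $Z$, together with $\Phi$ and $\vartheta$, so that
\[
\Omega=\{x_1:|\omega_1-\bar\omega|\le\epsilon,\ |\nu_1-\bar\nu|\le\epsilon,\ \zeta(x_1)\in Z\}
\]
has positive $\mu_1$-measure. Such a translate exists by Fubini's theorem, since $Z$ has positive measure. Let $W$ be the closed ball of radius $\epsilon$ about $(3\epsilon,0)-\bar\nu$. Define
\[
\psi(\theta,\omega,\nu,z)=20\epsilon\,\Phi(z)-|\omega-\bar\omega|^2-|\nu|^2\qquad\text{if }z\in Z,\ \omega=\vartheta(z),\ \nu\in W,
\]
and $\psi=+\infty$ otherwise. This function is lower semicontinuous and bounded on its domain, so every initial state has a $\psi$-optimal trajectory. Minimizing over the last input shows that on each such trajectory
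\begin{equation}\label{eq:last}
\theta_3=\theta_1,\qquad\nu_3\text{ maximizes }\nu_2\cdot\nu'\text{ over }\nu'\in W .
\end{equation}

\emph{Step 3). Optimal trajectories from $\Omega$.} We claim that for $x_1\in\Omega$ the $\psi$-optimal trajectories are exactly
\begin{equation}\label{eq:ref}
x_2=(\vartheta(\zeta),\theta_1,0,\zeta),\qquad x_3=(\theta_1,\vartheta(\zeta),\nu_3,\zeta),\qquad\nu_3\in W .
\end{equation}
All of these have the same total cost. Take any $\psi$-optimal trajectory from $x_1$, with $\nu_2=\nu=(s,w)$. Write $\nu_1+\nu_3=(a,a')$, so that $\epsilon\le a\le5\epsilon$ and $|a'|\le2\epsilon$. Its total cost minus that of \eqref{eq:ref} is
\[
\Delta=20\epsilon\big(\Phi(z_3)-\Phi(\zeta)\big)-2(\omega_1-\bar\omega)\cdot\big(\vartheta(z_3)-\vartheta(\zeta)\big)+2|\nu|^2-2as-2a'\cdot w .
\]
Since $\Delta\le0$ and $\Phi,\vartheta$ are bounded, $|\nu|=O(\sqrt\epsilon)$. For small $\epsilon$ we thus have $|w|\le1$ and $t:=(s^3+|w|^2)^2\le1$. Equation \eqref{eq:con} reads $\zeta-z_3-t(1,\vartheta(z_3))=|w|^{J-1}w$. As $J\beta\ge1$, inequality \eqref{eq:desc} gives
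\[
\Phi(z_3)-\Phi(\zeta)\ge|\vartheta(z_3)-\vartheta(\zeta)|+t^{1/6}-C_0|w| .
\]
For $y,y'\ge0$ one has $(y-y')^{1/3}\le2y^{1/3}-y'^{1/3}$. This is clear if $y\ge y'$, and follows from subadditivity of the cube root otherwise. Since $s^3\le t^{1/2}-|w|^2$, we get $s\le2t^{1/6}-|w|^{2/3}$, and so
\[
-2as\ge2\epsilon|w|^{2/3}-20\epsilon\,t^{1/6}.
\]
Combining these estimates,
\[
0\ge\Delta\ge2|\nu|^2+\epsilon\big(2|w|^{2/3}-(20C_0+4)|w|\big).
\]
The bracket is nonnegative for small $\epsilon$, because $|w|=O(\sqrt\epsilon)$. Hence $\nu=0$ and $z_3=\zeta$, which proves the claim.

\emph{Step 4). The target.} Draw $x_1$ from $\mu_1$. If $x_1\in\Omega$, follow \eqref{eq:ref} with $\nu_3$ independent and uniform on $W$. Otherwise follow a Borel selection of $\psi$-optimal trajectories. Let $\eta$ be the resulting measure and $\mu_3$ its terminal law. The coordinates $\omega_3,\nu_3,z_3$ are bounded and $\theta_3=\theta_1$. This gives the assertions on the moment and the support, and $\mathcal K<\infty$. The integral $\int\psi\dd\mu_3$ is finite and is shared by all competitors in Problem \ref{pb:lift}. Therefore $\eta$ is a minimizer, and a competitor is a minimizer if and only if it is concentrated on $\psi$-optimal trajectories.

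\textbf{Item 1).} Suppose a feedback $\kappa=(\kappa',\kappa'')$ steers $\mu_1$ to $\mu_3$ at cost $\mathcal K$. Almost all of its trajectories are $\psi$-optimal. If $\nu_3$ is interior to $W$, then \eqref{eq:last} forces $\nu_2=0$, and so $x_2=(\omega_3,\theta_3,0,z_3)$. Consequently $\mu_3$ gives no mass to
\[
\{x_3:\ \nu_3\in{\rm int}\,W,\ \ \nu_3\ne\kappa_2''(\omega_3,\theta_3,0,z_3)\}.
\]
But by Step 4) this set has mass at least $\mu_1(\Omega)>0$, a contradiction.

\textbf{Item 2).} The plan of $\eta$ is optimal and is not induced by a map. On the other hand, conditionally on $\Omega$ the triple $(\theta_1,\zeta,s_1)$ has a density. The conditional distribution function of $s_1$ given $(\theta_1,\zeta)$, evaluated at $s_1$, is therefore uniform on $[0,1]$ and independent of $(\theta_1,\zeta)$. Compose it with a Borel map which sends this law to the uniform law on $W$, and use the result as $\nu_3$ in Step 4). The terminal law is unchanged, and $x_3$ is now a function of $x_1$.

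\textbf{Item 3).} Every minimizer follows \eqref{eq:ref} on $\Omega$. There $\partial_\nu g(\theta_2,0)=0$, so the first equation of \eqref{eq:pmp} makes the $\nu$-components of $p_2$ and $p_3$ equal. The second then gives $u_1''=u_2''$, that is, $\nu_1+\nu_3=0$. This contradicts $a\ge\epsilon$.
\end{IEEEproof}

\begin{rem}
Append $2d$ integrators $\chi_{k+1}=\chi_k+u_k'''$ to \eqref{eq:ex}. They stay constant on $\psi$-optimal trajectories, and the proof goes through with $(\theta_1,\chi_1)$ in place of $\theta_1$. Now $n=6d+3$ and $m=4d+2$, so \eqref{eq:hor} holds. Hence the last assertion of Theorem \ref{thm:gen} does not extend to all controllable polynomial drifts. If $\mu_1$ has compact support, $U$ may also be replaced by a large cube, since this does not change $c$ on $X_1\times X_3$.
\end{rem}

\begin{rem}
Items 1) and 2) show that an optimal Monge map need not be realizable by an optimal feedback. The trajectories \eqref{eq:ref} merge at time $2$ and must separate afterwards. The passage from maps to feedbacks in \cite[Thm.~1, Item 3]{WR} therefore needs an argument which excludes such behavior. Theorem \ref{thm:main} supplies one for 2-regular systems.
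\end{rem}

\section{Conclusion}

For a generic underactuated system and a horizon satisfying \eqref{eq:hor}, dDOT has a unique solution, which is a deterministic feedback. For controllable polynomial systems with continuous cost this can fail. We have not treated generic systems with shorter horizons, and the convergence in Theorem \ref{thm:main} comes without a rate. The counterexample has a very large dimension, which we did not try to reduce, and a singular target. Whether a counterexample with continuous finite cost exists when both marginals have densities remains open.

\section{Appendix}

\begin{lem}\label{lem:cone}
For every function $\phi:\R^n\to[-\infty,+\infty]$ there are a null set $\mathcal N$ and a map $p:\R^n\to\R^n$ with the following property. Let $x\notin\mathcal N$ with $\phi(x)$ finite, and let $\mathcal U\subseteq\R^N$ be a polyhedron containing $0$. Let $G:\R^N\to\R^n$ and $\ell:\R^N\to\R$ be $C^2$, with $G(0)=x$ and $\ell(0)=0$. If $G$ is 2-regular at $0$ and $\phi(G(u))\le\phi(x)+\ell(u)$ on $\mathcal U$, then
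\[
D\ell(0)a\ge p(x)\cdot DG(0)a\qquad\text{for all }a\in\mathcal U .
\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1).} Let $Y$ be the set of $x$ with $\phi(x)$ finite for which there are a ball $V$ and $M,\tau_0>0$ such that
\[
\phi(x+\tau h)\le\phi(x)+M\tau,\qquad h\in V,\ 0<\tau<\tau_0 .
\]
We claim that for $x\in Y$ outside a null set $\mathcal N$ there is a vector $p(x)$ with this property: for every $h\in\R^n$ there are $h_\tau\to h$ such that
\begin{equation}\label{eq:appr}
\frac{\phi(x+\tau h_\tau)-\phi(x)}\tau\to p(x)\cdot h\qquad(\tau\downarrow0).
\end{equation}

We may take $\tau_0$ rational and $V$ a closed rational ball not containing $0$. Choose a rational vector $\lambda$ with $\lambda\cdot h\ge M$ on $V$, and put $\varphi(x)=\phi(x)-\lambda\cdot x$. Split $Y$ into countably many sets $Y'$ such that on each of them $V,\lambda,\tau_0$ are fixed, $\varphi$ is bounded, and ${\rm diam}\,Y'<\tau_0\,{\rm dist}(0,V)$. Let $\hat V$ be the closed convex cone generated by $V$. Then $\varphi(x')\le\varphi(x)$ whenever $x,x'\in Y'$ and $x'-x\in\hat V$. Define
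\[
\tilde\varphi(x)=\inf\{\varphi(y):y\in Y',\ x-y\in\hat V\},
\]
with the value $\sup_{Y'}\varphi$ if the set is empty. This function is bounded, equals $\varphi$ on $Y'$, and is nonincreasing in each coordinate with respect to a basis chosen in $\hat V$. A real function on $\R^n$ which is nonincreasing in each coordinate is differentiable almost everywhere \cite{CC}. Also, almost every $x\in Y'$ is a density point of the closure of $Y'$, so that ${\rm dist}(x+\tau h,Y')=o(\tau)$. At a point with both properties, choose $h_\tau\to h$ with $x+\tau h_\tau\in Y'$. This gives \eqref{eq:appr} with $p(x)=\lambda+\nabla\tilde\varphi(x)$. Put $p=0$ elsewhere.

\emph{Step 2).} Let $x,\mathcal U,G,\ell$ be as in the statement; all derivatives are taken at $0$. Let $\mathcal T$ be the interior of the cone generated by $\mathcal U$. Fix $a\in\mathcal T$, a vector $b\in K$ satisfying \eqref{eq:2reg}, and a compact neighborhood $O$ of $(a,b)$ in $\mathcal T\times K$. Near $0$ the polyhedron coincides with its cone, which is invariant under translation by $K$. So $sb'+s^2a'\in\mathcal U$ for all $(a',b')\in O$ and small $s>0$. Uniformly on $O$,
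\begin{align*}
G_s(a',b')&:=s^{-2}\big(G(sb'+s^2a')-x\big)\to G_0(a',b'):=DG\,a'+\tfrac12D^2G[b',b'],\\
\ell(sb'+s^2a')&=s\,D\ell\,b'+s^2\big(D\ell\,a'+\tfrac12D^2\ell[b',b']\big)+o(s^2).
\end{align*}
By \eqref{eq:2reg}, $G_0$ is a submersion at $(a,b)$. It has a continuous right inverse $\iota$, with values in $O$, on a closed ball of some radius $2\varrho$ about $h=G_0(a,b)$. Let $s$ be so small that $|G_s-G_0|\le\varrho$ on $O$. For $|h'-h|\le\varrho$, the map $y\mapsto h'+y-G_s(\iota(y))$ sends that ball into itself. Brouwer's theorem gives $h'\in G_s(O)$. Consequently, for small $s$,
\begin{equation}\label{eq:cone}
\phi(x+s^2h')\le\phi(x)+\max_{(a',b')\in O}\ell(sb'+s^2a'),\qquad|h'-h|\le\varrho .
\end{equation}

\emph{Step 3).} The vectors $b$ violating \eqref{eq:2reg} form a proper algebraic subset of $K$. If $D\ell$ did not vanish on $K$, we could therefore choose $b$ and $O$ with $D\ell\,b'<0$ on $O$. The last term of \eqref{eq:cone} would be at most $-\varepsilon s$ for some $\varepsilon>0$. Then $x\in Y$, while the quotient in \eqref{eq:appr} with $\tau=s^2$ would tend to $-\infty$. This is impossible, so $D\ell$ vanishes on $K$.

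The last term of \eqref{eq:cone} is thus $O(s^2)$, and again $x\in Y$. Apply \eqref{eq:appr} and let $O$ shrink to $(a,b)$. We obtain
\[
p(x)\cdot\big(DG\,a+\tfrac12D^2G[b,b]\big)\le D\ell\,a+\tfrac12D^2\ell[b,b].
\]
Replacing $a$ by $ta$ and letting $t\to\infty$ gives the assertion on $\mathcal T$. By continuity it holds on $\mathcal U$.
\end{IEEEproof}

\end{document}
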